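# Nearly Minimax Optimal Regret for Binary Linear Causal Bandits with an Unknown Graph and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial causal bandit, an agent repeatedly intervenes on several variables of a causal network in order to maximize a target variable. For binary linear models, $\sqrt T$ regret has been known only when the graph is given or its edge weights are bounded away from zero. Otherwise the best bound is of order $T^{2/3}$. We remove both requirements and allow dense graphs with arbitrary hidden confounders. Our algorithm treats the network as a linear Bernoulli cascade and runs ridge regression on node-level feedback along a random backward path. With $n$ observed variables and interventions on at most $k$ of them, its regret is $\widetilde O(\sqrt{nkT})$, plus a term polynomial in $n$ and $\log T$. The leading term is optimal up to logarithms and improves the best bound for known graphs. We also obtain $\widetilde O(\sqrt T)$ regret without a weight gap for generalized linear models with no hidden variables.

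## 1 Introduction

Causal bandits [13] model sequential experiments on a system of interacting variables, such as drug testing or the tuning of a large system. In each round the agent fixes some variables, observes the others, and collects the value of a target variable. When several variables can be fixed together, there are exponentially many actions, and information must be shared among them. Feng and Chen [7] introduced binary linear models (BLMs) and binary generalized linear models (BGLMs) for this purpose. For a known graph with $n$ nodes and in-degree $D$, their regret has leading term $O(n\sqrt{DT}\log T)$, under a non-degeneracy condition on the parents of each node.

In applications the graph is seldom known. Feng, Xiong and Chen [8] recover the ancestor relation from single-node interventions and then run the known-graph algorithm. This gives a leading term of $O(n^{3/2}\sqrt T\log T)$, provided every nonzero weight is at least of order $T^{-1/5}$. Without this *weight gap*, they obtain $O(T^{2/3}\log T)$ regret for BLMs. Their work leaves open whether the $\sqrt T$ rate is attainable without the gap. Hidden variables are a second obstacle. Even with a known graph, [7] excludes hidden confounding between a node and its descendants.

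In this paper, we settle the question. A closely related model arises in online influence maximization. Huang et al. [9] study a cascade in which each node is a Bernoulli variable whose mean is linear in the other nodes. The objective is nonlinear, but every node supplies a linear regression. They also show that the quantity governing the noise, which could be as large as the network, is logarithmic with high probability. This makes a Bernstein bound effective. Both steps have analogues in our analysis of causal networks in which the order of the nodes is unknown and the noise is confounded.

Our contributions are the following.

- For BLMs with an unknown graph and arbitrary hidden variables, we prove regret $\widetilde O(\sqrt{nT\log|\mathcal A|})+\mathrm{poly}(n,\log T)$, where $\mathcal A$ is the action set. As in [8], single-node interventions must be available.
- For interventions on at most $k\le (n-1)/16$ nodes, we show that the minimax regret is $\widetilde\Theta(\sqrt{nkT})$ once $T$ exceeds a polynomial in $n$. The lower bound holds for a known graph without hidden variables.
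- A second algorithm has regret $\widetilde O(n^{5/2}\sqrt T)$ for every horizon and every action set, with no additive term.
- For BGLMs without hidden variables, we prove $\widetilde O(\mathrm{poly}(n)\sqrt T)$ regret with no weight gap.

**Related Works.** The closest works are [7, 8]. Malek et al. [17] study best-action identification in additive models with an unknown graph. For linear structural equations with soft interventions, Varici et al. [18] treat known graphs and Yan and Tajer [19] treat unknown ones. The bound in [19] is exponential in the depth and depends on a measure of intervention power. That model differs from ours.

Several of our tools have a history. Linear constraints on interventional effects, valid under confounding, underlie the identification method of Hyttinen et al. [10]. The backward path is the live-edge description of the linear threshold model [12]. Correcting a pilot model by weighted residuals is the principle of doubly robust estimation [11]. We use elimination with an optimal design [15], a determinant argument for nested data [1, 4], and Khas'minskii's moment argument for additive functionals. Our second algorithm adapts the slow switching of [1, 9]. It keeps an action until the data become informative, in the spirit of [6]. Linearizing after about $\sqrt T$ exploratory rounds appears in [16]. Our lower bound follows the standard method of [2, 3, 14]. The main new ingredient is the path-wise estimator, whose variance is $\widetilde O(n)$ although the model has order $n^2$ parameters.

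## 2 Problem Formulation

We first describe the causal model and then the learning problem.

### 2.1 Binary Linear Causal Model

There are $n\ge2$ observed binary variables $X_1,\dots,X_n$ and finitely many hidden binary variables. The target is $X_n$, which has no children. We put $X_0=1$ and $X=(X_0,\dots,X_n)$.

**Assumption 1 (Binary linear model).** The variables form a causal Bayesian network on a directed acyclic graph. For every observed or hidden node $v$,
$$
\mathbb P(X_v=1\mid \text{parents})=\theta_{v0}+\sum_{u\text{ parent of }v}\theta_{vu}X_u,
$$
where the coefficients are nonnegative and sum to at most one.

The graph, the weights and the number of hidden variables are unknown. The model in [7, 8] also permits an independent zero-mean perturbation of each probability, which does not change the law of $X$.

### 2.2 Bandit Model

An action $a=(S_a,s_a)$ fixes the variables in $S_a\subseteq[n-1]$ to the values $s_a\in\{0,1\}^{S_a}$. In round $t$ the agent chooses $a_t$ from a known set $\mathcal A$, observes a fresh sample of $X$ under $a_t$, and receives $X_n$. The horizon $T\ge2$ is known. We write $\mu(a)=\mathbb E_aX$.

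**Assumption 2 (Single-node interventions).** The set $\mathcal A$ contains the empty intervention and $do(X_j=x)$ for all $j<n$ and $x\in\{0,1\}$.

This is the standing assumption of [8]. It holds for the set $\mathcal A_k$ of all interventions on at most $k\ge1$ nodes, and $|\mathcal A_k|\le(2n)^k$.

Consider matrices with rows indexed by $[n]$ and columns by $\{0,\dots,n\}$. Call such a matrix *admissible* if it is nonnegative, its rows sum to at most one, and its $[n]\times[n]$ block is acyclic. Eliminating the hidden variables gives an admissible matrix $B$ with
$$
\mu_i(a)=\langle B_i,\mu(a)\rangle\qquad\text{for all }a\text{ and all }i\in[n]\setminus S_a. \tag{1}
$$
Lemma C.1 proves this. For any admissible $C$, let $\mu^C(a)$ be the unique vector $x$ with $x_0=1$, $x_{S_a}=s_a$, and $x_i=\langle C_i,x\rangle$ for the remaining $i$. Thus $\mu^B=\mu$.

**Relation to the Bernoulli cascade.** In [9], time separates causes from effects, so a node can be regressed on the previous state. Here a regression of $X_i$ on the other realized values is biased, because those values may be descendants of $X_i$ or share a hidden cause with it. Equation (1) concerns means and is unaffected by either problem. We therefore use estimated mean vectors as features.

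## 3 Algorithm

The algorithm fits a rough model once and then refines its estimates of $\mu(a)$ in phases, discarding poor actions as it goes. For a confidence level $\delta\in(0,1)$, set
$$
\Lambda=\log((n+1)T),\qquad d=(n+1)\Lambda,\qquad L=\log\frac{4nT|\mathcal A|}{\delta},\qquad \eta=\frac1{12n^2d},\qquad \xi=\frac{\eta}{80n^2},
$$
$$
N_0=\Big\lceil \frac{L}{2\xi^2}\Big\rceil,\qquad N(\epsilon)=\Big\lceil\frac{96\Lambda dL}{\epsilon^2}+\frac{6ndL}{\epsilon}\Big\rceil .
$$

**Pilot model.** Play each action of Assumption 2 for $N_0$ rounds. Let $\widehat\mu(\cdot)\in\mathbb R^n$ denote the empirical means of $(X_1,\dots,X_n)$. Form the matrix $\widehat G$ whose $j$-th column is $\widehat\mu(do(X_j=1))-\widehat\mu(do(X_j=0))$ for $j<n$, and whose last column is the basis vector $\mathbf e_n$. Let $\widetilde B$ have square block $I-\widehat G^{-1}$ and zeroth column $\widehat G^{-1}\widehat\mu(do())$. Put
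$$
C_{ij}=\max\{0,\widetilde B_{ij}-20n\xi\}. \tag{2}
$$
If $\widehat G$ is singular or $C$ is not admissible, put $C=0$. The pilot may miss weak edges. Their effect is recovered by the regression below.

**Path-wise design.** Fix a node $y\in[n]$, a set $\mathcal B$ of actions, and features $p(a)\in[0,1]^{n+1}$ for $a\in\mathcal B$. The *$C$-walk* $\omega$ starts at $y$. From node $i$ it moves to $j\in[n]$ with probability $C_{ij}$, and with the remaining probability it stops.

Let $P_a=P_a(\omega)$ be the set of nodes visited strictly before the walk first meets $S_a$. If it never meets $S_a$, then $P_a$ contains all visited nodes. For a fixed walk, these sets are nested. For a distribution $\nu$ on $\mathcal B$, define
$$
V_a(\omega)=\frac1T I+\sum_{b:\,P_b\supseteq P_a}\nu(b)\,p(b)p(b)^\top,\qquad g_a(\omega)=\|p(a)\|_{V_a(\omega)^{-1}},
$$
where $\|x\|_M^2=x^\top Mx$. Every action in this sum leaves all nodes of $P_a$ free. We choose
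$$
\nu\in\arg\min_\nu\max_{a\in\mathcal B}\mathbb E_\omega\, g_a^2. \tag{3}
$$

**Path-wise ridge regression.** Define the regression coefficients and their averages over the walk by
$$
c_{ab}(\omega)=\mathbf 1\{P_b\supseteq P_a\}\,p(a)^\top V_a^{-1}p(b),\qquad u_i(a,b)=\mathbb E_\omega\big[c_{ab}\mathbf 1\{i\in P_a\}\big].
$$
Draw $b_1,\dots,b_N$ independently from $\nu$, play them, and observe $X^1,\dots,X^N$. For each $a\in\mathcal B$, estimate $\mu_y(a)$ by
$$
\widetilde\mu_y(a)=\mu^C_y(a)+\frac1N\sum_{s=1}^N\sum_{i=1}^n u_i(a,b_s)\big(X^s_i-\langle C_i,X^s\rangle\big). \tag{4}
$$

**Full algorithm.** The estimates of one phase become the features of the next. Only the target needs the full accuracy.

> **Algorithm 1: Path-wise Elimination** (halted after $T$ rounds)
>
> 1. Compute $C$ by (2). Set $\mathcal B=\mathcal A$ and $p(a)=(1,0,\dots,0)$.
> 2. For $\ell=1,2,\dots$, with $\epsilon_\ell=2^{-\ell}$:
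>    - For each $y\in[n]$, compute (3) and (4). Use $N=N(\epsilon_\ell)$ if $y=n$, and $N=N(n\epsilon_\ell)$ otherwise.
>    - Replace each $p_y(a)$ by $\widetilde\mu_y(a)$ clipped to $[0,1]$.
>    - Remove from $\mathcal B$ every $a$ with $p_n(a)<\max_{b\in\mathcal B}p_n(b)-2\epsilon_\ell$.

**An optimistic variant with slow switching.** The second algorithm needs no pilot. Let $H$ be a known upper bound on the expected number of nodes visited by the $B$-walk from $n$. The choice $H=n$ is always valid. If the parent weights of every observed node sum to at most $1-\alpha$, which is analogous to the decay assumption of [9], then $H=1/\alpha$ is valid.

Put $m=(n+1)\log_2(1+T)$, $L'=\log(4nT^2/\delta)$ and $\beta=2\sqrt{mL'}$. Given matrices $W_1,\dots,W_n$, define
$$
U(a)=\min\Big\{p_n+H\beta\max_{i\in[n]\setminus S_a}\|p\|_{W_i^{-1}}\ :\ p\in[0,1]^{n+1},\ p_0=1,\ p_{S_a}=s_a\Big\}.
$$

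> **Algorithm 2: Optimism with Slow Switching** (halted after $T$ rounds)
>
> 1. Set $W_i=(n+1)I$ for all $i\in[n]$.
> 2. Choose $a\in\arg\max_{a\in\mathcal A}U(a)$.
> 3. Play $a$ repeatedly. Let $N\ge1$ count these plays and let $z$ be the sum of their observations. Stop once $\|z\|^2_{W_i^{-1}}\ge N$ for some $i\in[n]\setminus S_a$.
> 4. For one such $i$, add $zz^\top/N$ to $W_i$. Return to step 2.

As in [7, 8], our guarantees are statistical. Both algorithms optimize over $\mathcal A$, and Algorithm 1 also sums over paths. We do not claim polynomial running time.

## 4 Regret Analysis

**Definition 1.** With $\mu^*=\max_{a\in\mathcal A}\mu_n(a)$, the regret is $\mathrm{Regret}(T)=\sum_{t=1}^T(\mu^*-\mu_n(a_t))$.

Our main result is the following. All constants hidden by $O(\cdot)$ are universal.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 has
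$$
\mathrm{Regret}(T)=O\big(\Lambda\sqrt{nTL}+n^{11}\Lambda^2L\big).
$$
For $\mathcal A=\mathcal A_k$ and $\delta=1/T$, its expected regret is $\widetilde O(\sqrt{nkT}+n^{11}k)$.

The bound does not depend on the weights, the degrees, the depth or the number of hidden variables. The additive term is large, and we have not optimized it. The next theorem avoids it at the price of a larger leading term.

**Theorem 2.** Under Assumption 1, for any action set, with probability at least $1-\delta$, Algorithm 2 has
$$
\mathrm{Regret}(T)=O\big(Hn^{3/2}\sqrt{TL'}\log T\big).
$$

**Theorem 3.** Let $\mathcal A=\mathcal A_k$, $1\le k\le(n-1)/16$ and $T\ge nk$. Every algorithm has expected regret at least $\sqrt{nkT}/70$ on some BLM without hidden variables whose edges all point to the target.

Theorems 1 and 3 determine the minimax regret up to logarithms when $T\ge n^{21}k$. Theorem 1 is proved in Appendices A and B, and Theorems 2 and 3 in Appendix D. Appendix E treats generalized linear models.

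*Proof sketch of Theorem 1.* There are four components.

**One regression per path.** The error of the pilot is the expected sum of its node-level residuals along the walk. By (1), each residual is linear in $\mu(a)$. An action that leaves a path free reveals all residuals on it at once, so each path poses a regression in dimension $n+1$.

**One design for all paths.** Along a path, the sets of usable actions are nested. A determinant therefore telescopes, and a single design achieves $\mathbb E_\omega g_a^2\le d$ for all $a$.

**A high probability bound on the noise along a path.** A path can contain $n$ noisy nodes. However, from any starting node, the expected covariance still to be collected is at most that of two binary variables. The total is thus at most $\Lambda$ with high probability, and one sample has variance $O(\Lambda d)$.

**Contraction of the feature error.** The bias is a product of the pilot error and the feature error. A pilot of inverse polynomial accuracy is enough to halve the feature error in every phase. A phase of accuracy $\epsilon$ then costs about $\Lambda dL/\epsilon$, and summing over phases gives the theorem. ∎

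## 5 Conclusion

We showed that combinatorial causal bandits with linear or generalized linear mechanisms admit $\sqrt T$ regret without knowledge of the graph and without a weight gap. In the linear case, the minimax rate for long horizons is $\widetilde\Theta(\sqrt{nkT})$, with or without the graph and with or without hidden confounders. It remains to reduce the additive term, to find efficient implementations, and to determine the optimal dependence on $n$ for nonlinear links.

## Appendix A. A Confidence Bound for Path-wise Regression

### A.1 Main Lemma

Call the pilot *good* if
$$
0\le C\le B\ \text{ entrywise},\qquad \|B_i-C_i\|_1\le\eta\ \text{ for all }i.
$$
Write $w^C_{yi}(a)=\mathbb P(i\in P_a)$ for the $C$-walk from $y$, and write $r_i=X_i-\langle B_i,X\rangle$ for the true residuals.

**Lemma A.1 (Confidence bound).** Suppose the pilot is good and $\|p(b)-\mu(b)\|_\infty\le\gamma$ for all $b\in\mathcal B$. Fix $y\in[n]$, $a\in\mathcal B$ and $\epsilon>0$, and take $N=N(\epsilon)$. With probability at least $1-2e^{-L}$,
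$$
|\widetilde\mu_y(a)-\mu_y(a)|\le\frac\epsilon2+\frac{\gamma+T^{-1/2}}{6n}.
$$

The proof rests on two lemmas.

**Lemma A.2 (Design).** The distribution (3) satisfies $\mathbb E_\omega g_a^2\le d$ for every $a\in\mathcal B$.

**Lemma A.3 (Noise along the walk).** Suppose $0\le C\le B$, and fix an action $b$. Let $c$ be a function of the $C$-walk from $y$ with $|c|\le e^\Lambda$. If $|u_i|\le\mathbb E_\omega[|c|\mathbf 1\{i\in P_b\}]$ for all $i\in[n]$, then
$$
\mathbb E_b\Big(\sum_iu_ir_i\Big)^2\le\Lambda\,\mathbb E_\omega c^2+1.
$$

*Proof of Lemma A.1.* Let $\Delta_i=B_i-C_i$. The average in (4) consists of independent copies of
$$
Z=\sum_iu_i(a,b)\big(X_i-\langle C_i,X\rangle\big)=\sum_iu_i(a,b)\big(r_i+\langle\Delta_i,X\rangle\big),
$$
where $b\sim\nu$ and $X$ is drawn under $b$.

*Range.* If $P_b\supseteq P_a$, then $V_b\preceq V_a$. Hence $|c_{ab}|\le g_ag_b$. Cauchy–Schwarz and Lemma A.2 give $|u_i(a,b)|\le d$, so $|Z|\le nd$. We also have $|c_{ab}|\le(n+1)T=e^\Lambda$. Since $c_{ab}\ne0$ implies $P_a\subseteq P_b$,
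$$
|u_i(a,b)|\le\mathbb E_\omega\big[|c_{ab}|\mathbf 1\{i\in P_b\}\big]. \tag{5}
$$
In particular, $u_i(a,b)=0$ for $i\in S_b$.

*Bias.* Equation (1) and Lemma C.2 give
$$
\mathbb EZ=\sum_b\nu(b)\sum_iu_i(a,b)\langle\Delta_i,\mu(b)\rangle,\qquad
\mu_y(a)-\mu^C_y(a)=\sum_iw^C_{yi}(a)\langle\Delta_i,\mu(a)\rangle .
$$
Replacing $\mu$ by $p$ on the two right-hand sides changes them by at most $nd\eta\gamma$ and $n\eta\gamma$, respectively. For every walk,
$$
\sum_b\nu(b)c_{ab}\,p(b)=p(a)-\tfrac1TV_a^{-1}p(a),\qquad \big\|\tfrac1TV_a^{-1}p(a)\big\|_2\le g_aT^{-1/2}.
$$
Multiply by $\mathbf 1\{i\in P_a\}$ and average over the walk. This yields
$$
\Big\|\sum_b\nu(b)u_i(a,b)p(b)-w^C_{yi}(a)p(a)\Big\|_2\le\sqrt{d/T}.
$$
Since $\|\Delta_i\|_2\le\eta$, the bias of (4) is at most
$$
nd\eta\gamma+n\eta\gamma+n\eta\sqrt{d/T}\le2nd\eta(\gamma+T^{-1/2})=\frac{\gamma+T^{-1/2}}{6n}.
$$

*Variance.* For every walk,
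$$
\sum_b\nu(b)c_{ab}^2=p(a)^\top V_a^{-1}\big(V_a-\tfrac1TI\big)V_a^{-1}p(a)\le g_a^2 .
$$
By (5), we may apply Lemma A.3 for each $b$ and average over $\nu$. Together with Lemma A.2, this gives
$$
\mathbb EZ^2\le2(\Lambda d+1)+2(nd\eta)^2\le3\Lambda d,
$$
where we used $\Lambda d\ge3$ and $nd\eta\le1/24$.

By Lemma C.3, with probability at least $1-2e^{-L}$ the sample mean differs from $\mathbb EZ$ by at most
$$
\sqrt{\frac{6\Lambda dL}N}+\frac{4ndL}{3N}\le\frac\epsilon4+\frac\epsilon4.
$$
Adding the bias completes the proof. ∎

### A.2 Deferred proofs

*Proof of Lemma A.2.* Fix any $\nu$ and any walk. List the distinct sets among the $P_a$ in increasing order. The corresponding matrices $V_a$ form a sequence $M_1\succeq\dots\succeq M_q$. Put $M_{q+1}=I/T$. Then $M_t-M_{t+1}$ is the sum of $\nu(a)p(a)p(a)^\top$ over the actions whose set is the $t$-th one. Applying $1-x\le-\log x$ to eigenvalues,
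$$
\sum_a\nu(a)g_a^2=\sum_{t=1}^q\operatorname{tr}\big(I-M_t^{-1}M_{t+1}\big)\le\sum_{t=1}^q\log\frac{\det M_t}{\det M_{t+1}}=\log\det(TM_1).
$$
Since $\operatorname{tr}(TM_1)\le(n+1)(1+T)$, the last expression is at most $(n+1)\log(1+T)\le d$.

Now let $F(\nu,\nu')=\sum_a\nu'(a)\mathbb E_\omega g_a^2$, with $g_a$ computed from $\nu$. This function is continuous, convex in $\nu$ and linear in $\nu'$. The minimax theorem gives
$$
\min_\nu\max_{\nu'}F(\nu,\nu')=\max_{\nu'}\min_\nu F(\nu,\nu')\le\max_{\nu'}F(\nu',\nu')\le d. \qquad ∎
$$

*Proof of Lemma A.3.* If $y\in S_b$, then $u=0$. Assume otherwise, and let all node indices range over $[n]\setminus S_b$. By Lemma C.1, $\Sigma_{ij}=\mathbb E_b[r_ir_j]$ is nonnegative.

Let $(c',P_b')$ come from an independent copy of the walk. Using $|cc'|\le(c^2+c'^2)/2$ and symmetry,
$$
\sum_{i,j}u_iu_j\Sigma_{ij}\le\mathbb E\Big[|cc'|\sum_{i\in P_b,\,j\in P_b'}\Sigma_{ij}\Big]\le\mathbb E\Big[c^2\sum_{i\in P_b,\,j\in P_b'}\Sigma_{ij}\Big]=\mathbb E_\omega[c^2Q], \tag{6}
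$$
where $Q=\sum_{i\in P_b}q_i$ and $q_i=\sum_j\Sigma_{ij}w^C_{yj}(b)\ge0$.

We next bound the tail of $Q$. Lemma C.2, applied to $B$ and the realized vector $X$, gives $X_x-\mu_x(b)=\sum_iw^B_{xi}(b)r_i$ for every node $x$. Also, $C\le B$ implies $w^C\le w^B$. Hence for every starting node $x$,
$$
\sum_iw^C_{xi}(b)q_i\le\sum_{i,j}w^B_{xi}(b)\Sigma_{ij}w^B_{yj}(b)=\operatorname{Cov}_b(X_x,X_y)\le\frac14. \tag{7}
$$

Let $\omega_1,\omega_2,\dots$ be the walk killed on meeting $S_b$, and read $q_{\omega_t}$ as zero after it ends. For every integer $s\ge1$,
$$
Q^s\le s!\sum_{t_1\le\dots\le t_s}q_{\omega_{t_1}}\cdots q_{\omega_{t_s}}.
$$
Take expectations and sum out $t_s,t_{s-1},\dots,t_1$ in turn. By the Markov property and (7), each sum contributes a factor of at most $1/4$. Thus $\mathbb EQ^s\le s!\,4^{-s}$, and $\mathbb Ee^{2Q}\le2$. It follows that
$$
\mathbb E(Q-\Lambda)_+\le\int_\Lambda^\infty2e^{-2x}\,dx=e^{-2\Lambda}.
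$$
Finally, $\mathbb E[c^2Q]\le\Lambda\mathbb Ec^2+e^{2\Lambda}\mathbb E(Q-\Lambda)_+\le\Lambda\mathbb Ec^2+1$. Combine this with (6). ∎

## Appendix B. Proof of Theorem 1

We need one more lemma.

**Lemma B.1 (Pilot).** The pilot is good with probability at least $1-2n|\mathcal A|e^{-L}$.

*Proof of Theorem 1.* Assume the pilot is good. The phase lengths are deterministic. If phase $\ell$ is completed, then $T\ge N(\epsilon_\ell)\ge\epsilon_\ell^{-2}$.

We claim that after each completed phase $\ell$, every action active in that phase satisfies
$$
\|p(a)-\mu(a)\|_\infty\le n\epsilon_\ell,\qquad |p_n(a)-\mu_n(a)|\le\epsilon_\ell. \tag{8}
$$
This holds initially with $\epsilon_0=1$. If it holds after phase $\ell-1$, then Lemma A.1 applies conditionally on the past with $\gamma=2n\epsilon_\ell$. Its bias term is at most $(2n+1)\epsilon_\ell/(6n)\le\epsilon_\ell/2$. The other term is $\epsilon_\ell/2$ for $y=n$ and $n\epsilon_\ell/2$ for $y<n$. Clipping cannot increase the error, so (8) follows.

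A union bound over the pilot, the phases, the nodes and the actions bounds the total failure probability by $4nT|\mathcal A|e^{-L}=\delta$.

Under (8), an optimal action is never removed, and every action surviving phase $\ell$ has gap at most $4\epsilon_\ell$. So every action played in phase $\ell$ has gap at most $8\epsilon_\ell$. This is also true for $\ell=1$. The length of phase $\ell$ is at most
$$
N(\epsilon_\ell)+(n-1)N(n\epsilon_\ell)\le\frac{192\Lambda dL}{\epsilon_\ell^2}+\frac{13ndL}{\epsilon_\ell}.
$$

Put $\bar\epsilon=\sqrt{\Lambda dL/T}$. At most $1+\log_2T$ phases are started. Those with $\epsilon_\ell\ge\bar\epsilon$ contribute regret $O(\Lambda dL/\bar\epsilon+ndL\log T)$, and the others contribute at most $8\bar\epsilon T$. The pilot takes at most $2nN_0=O(n^{11}\Lambda^2L)$ rounds. Since $\Lambda d=(n+1)\Lambda^2$, the sum has the stated order. ∎

### B.1 Deferred proof

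*Proof of Lemma B.1.* By Hoeffding's inequality, all empirical means in the pilot are within $\xi$ of their expectations, with the stated probability. Assume this event.

Let $B'$ be the square block of $B$ and put $G=(I-B')^{-1}$. For $j<n$, let $v\in\mathbb R^n$ be the difference of the mean vectors under $do(X_j=1)$ and $do(X_j=0)$. By (1), the vector $(I-B')v$ vanishes outside coordinate $j$. That coordinate equals one, because the ancestors of $j$ are unaffected. So $v=G\mathbf e_j$. Moreover $G\mathbf e_n=\mathbf e_n$, since the target has no children.

In the maximum row sum norm, we therefore have $\|\widehat G-G\|\le2n\xi$ and $\|G^{-1}\|\le2$. As $4n\xi\le1/2$, the matrix $\widehat G$ is invertible, with
$$
\|\widehat G^{-1}\|\le4,\qquad\|\widehat G^{-1}-G^{-1}\|\le16n\xi.
$$
By (1), the zeroth column of $B$ is $G^{-1}$ times the observational mean of $(X_1,\dots,X_n)$. Its estimate has error at most $16n\xi+4\xi$ in each entry.

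Thus $|\widetilde B_{ij}-B_{ij}|\le20n\xi$ for all $i,j$. By (2), $0\le C_{ij}\le B_{ij}$ and $B_{ij}-C_{ij}\le40n\xi$. So $C$ is admissible, and $\|B_i-C_i\|_1\le40n(n+1)\xi\le\eta$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Node-level equations).** Under Assumption 1, there is an admissible matrix $B$, independent of the action, with the following properties. For $j\ge1$, $B_{ij}>0$ only if $j$ is an ancestor of $i$. Under any action $a$, the residuals $r_i=X_i-\langle B_i,X\rangle$ with $i\in[n]\setminus S_a$ have mean zero and nonnegative covariances.

*Proof.* For each observed or hidden node $v\notin S_a$, write
$$
X_v=\theta_{v0}+\sum_u\theta_{vu}X_u+\chi_v .
$$
In a topological order, the $\chi_v$ are martingale differences. They are therefore centered and uncorrelated.

In the equation of an observed node $i$, repeatedly replace each hidden variable by its own equation. This process terminates by acyclicity. It does not depend on $a$, because hidden nodes are never fixed. All coefficients stay nonnegative, and the total coefficient on the constant and the variables never increases. The result is
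$$
X_i=\langle B_i,X\rangle+\chi_i+\sum_{h\text{ hidden}}\kappa_{ih}\chi_h,\qquad \kappa_{ih}\ge0.
$$
Each $r_i$ is thus a nonnegative combination of centered, uncorrelated variables. ∎

**Lemma C.2 (Path identity).** Let $C$ be admissible, and let $x\in\mathbb R^{n+1}$ satisfy $x_0=1$ and $x_{S_a}=s_a$. For all $y\in[n]$,
$$
x_y-\mu^C_y(a)=\sum_iw^C_{yi}(a)\big(x_i-\langle C_i,x\rangle\big).
$$

*Proof.* Both sides vanish for $y\in S_a$. Let $F=[n]\setminus S_a$, $v=x-\mu^C(a)$ and $\rho_i=x_i-\langle C_i,x\rangle$. The vector $v$ vanishes outside $F$, and $v_F=C_{FF}v_F+\rho_F$. Hence $v_F=\sum_{t\ge0}C_{FF}^t\rho_F$. The $(y,i)$ entry of this matrix sum is $w^C_{yi}(a)$, because the walk visits each node at most once. ∎

**Lemma C.3 (Bernstein's inequality [5]).** Let $Z_1,\dots,Z_N$ be independent copies of $Z$, where $|Z|\le R$ and $\mathbb EZ^2\le\sigma^2$. With probability at least $1-2e^{-L}$, their mean is within $\sqrt{2\sigma^2L/N}+4RL/(3N)$ of $\mathbb EZ$.

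**Lemma C.4 (Misspecified linear bandits [15, Section 5]).** Consider a stochastic bandit with $A$ actions, rewards in $[0,1]$, and known features in $\mathbb R^D$. Suppose the mean rewards are uniformly within $\varepsilon$ of a linear function of the features. Then phased elimination has expected regret
$$
O\big(\sqrt{DT\log(AT)}+\varepsilon T\sqrt D\log T\big).
$$

## Appendix D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Call one execution of step 3 an epoch.

*Number of epochs.* Every update at least doubles the determinant of the updated matrix. An epoch of length $N$ adds at most $(n+1)N$ to its trace, so $\det(W_i/(n+1))\le(1+T)^{n+1}$. Each $W_i$ is therefore updated at most $m$ times, and there are at most $nm+1$ epochs.

*Optimism.* Let $\psi_i=\mathbf e_i-B_i\in\mathbb R^{n+1}$, so that $\|\psi_i\|_2^2\le2$. By (1), the variables $\mathbf 1\{i\notin S_{a_t}\}\langle\psi_i,X^t\rangle$ are martingale differences in $[-1,1]$, where $X^t$ is the observation in round $t$.

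Apply Azuma's inequality with a union bound over $i$ and all intervals of rounds. With probability at least $1-\delta/2$, the sum over any interval of length $N$ has absolute value at most $\sqrt{2NL'}$. On this event, at all times,
$$
\|\psi_i\|_{W_i}^2\le2(n+1)+2mL'\le\beta^2.
$$
For any $p$ feasible in the definition of $U(a)$, Lemma C.2 with $C=B$ gives
$$
\mu_n(a)\le p_n+H\max_{i\notin S_a}|\langle\psi_i,p\rangle|\le p_n+H\beta\max_{i\notin S_a}\|p\|_{W_i^{-1}}.
$$
Hence $U(a)\ge\mu_n(a)$ for all $a$.

*Regret in an epoch.* Consider an epoch with action $a$, length $N$ and sum $z$, possibly cut short by the horizon. The stopping rule did not fire before its last round, and each observation has $W_i^{-1}$-norm at most one. So $\|z\|_{W_i^{-1}}\le\sqrt{N-1}+1\le\sqrt{2N}$ for all $i\notin S_a$. Taking $p=z/N$ in the definition of $U(a)$,
$$
N\mu^*\le NU(a)\le z_n+H\beta\sqrt{2N}.
$$
Summing over epochs and using Cauchy–Schwarz,
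$$
\sum_t(\mu^*-X_n^t)\le H\beta\sqrt{2(nm+1)T}.
$$
Finally, Azuma's inequality gives $\sum_t(X^t_n-\mu_n(a_t))\le\sqrt{2TL'}$ with probability at least $1-\delta/2$. Adding the two bounds proves the theorem. ∎

*Proof of Theorem 3.* Choose $k$ disjoint groups of $g=\lfloor(n-1)/k\rfloor\ge16$ non-target nodes. In each group $h$, independently choose a uniformly random special node $j_h$. All non-target variables equal zero unless they are set to one. Let
$$
\mathbb P(X_n=1\mid X_1,\dots,X_{n-1})=\frac14+\epsilon\sum_{h=1}^kX_{j_h},\qquad\epsilon=\frac1{16}\sqrt{g/T}.
$$
Since $T\ge nk$, we have $k\epsilon\le1/16$, so this is a BLM. If $T_j$ counts the rounds in which $j$ is set to one, the regret equals $\epsilon(kT-\sum_hT_{j_h})$.

For each group, keep a running count of the settings to one made inside it. Stop that group's record just before the round in which this count would exceed $4T$. Let $T_j'$ be the count for $j$ in the stopped record of its group. The total count over all groups is at most $kT$, so at most $k/4$ records are stopped early. Therefore
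$$
\sum_hT_{j_h}\le\sum_hT'_{j_h}+kT/4.
$$

Fix a group and the special nodes of all other groups. Let $\mathbb P_j$ be the law of the history up to this group's stopping time when $j$ is special. Let $\mathbb P_0$ be that law when the group has no special node. All reward probabilities lie in $[1/4,3/4]$, so the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{16}3\epsilon^2\,\mathbb E_0T_j'$. Within the group, $\sum_j\mathbb E_0T_j'\le4T$. Pinsker's and Jensen's inequalities now yield
$$
\frac1g\sum_j\mathbb E_jT_j'\le\frac{4T}g+T\epsilon\sqrt{\frac{32T}{3g}}\le\frac T2.
$$
The regret averaged over the special nodes is thus at least $\epsilon kT/4=k\sqrt{gT}/64$. Since $kg\ge n-k\ge15n/16$, this is at least $\sqrt{nkT}/70$. ∎

## Appendix E. Extension to Generalized Linear Models

We now allow nonlinear links and assume that there are no hidden variables. The following conditions are a version of Assumptions 1–3 of [8]. No weight gap is imposed.

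**Assumption 3 (Binary generalized linear model).** The observed variables form a causal Bayesian network on an unknown acyclic graph, with
$$
\mathbb P(X_i=1\mid\text{parents})=f_i(\langle\theta_i,X\rangle).
$$
The vector $\theta_i$ is supported on $0$ and the parents of $i$. For known constants $0<\kappa\le1\le K$ and $0<\zeta\le1/2$, the following hold.

1. Each $f_i$ is a known $C^2$ map from a known compact interval $I_i$ to $[0,1]$, with $\kappa\le f_i'\le K$ and $|f_i''|\le K$.
2. The vector $\theta_i$ lies in the set $\Theta_i$ of all $\vartheta\ge0$ such that $\langle\vartheta,x\rangle\in I_i$ for every binary $x$ with $x_0=1$.
3. Under the empty intervention, each ancestor of $i$ takes each value with probability at least $\zeta$, conditionally on the other ancestors of $i$.

### E.1 Algorithm for the Generalized Linear Model

Put
$$
L_0=\log(8n^2T),\qquad N=\big\lceil n^4K^2\kappa^{-2}\zeta^{-1}L_0\sqrt T\big\rceil,\qquad \xi_0=\sqrt{L_0/(2N)}.
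$$
Play each action of Assumption 2 for $N$ rounds. Let $J_i$ consist of $0$ and those $j\in[n-1]\setminus\{i\}$ for which the empirical mean of $X_i$ under $do(X_j=1)$ exceeds that under $do(X_j=0)$ by more than $2\xi_0$. This test is the one used in [8], with a different threshold.

Let $\widehat{\mathbb E}$ denote the average over the observational samples. Choose $\bar\theta_i\in\Theta_i$, supported on $J_i$, to minimize
$$
\max_{j\in J_i}\big|\widehat{\mathbb E}\big[X_j\big(X_i-f_i(\langle\bar\theta_i,X\rangle)\big)\big]\big|. \tag{9}
$$
Write $h_i(1,z)=f_i(z)$ and $h_i(0,z)=1-f_i(z)$, and define
$$
F_a(\vartheta)=\sum_{x\text{ binary}:\ x_0=1,\ x_{S_a}=s_a}x_n\prod_{i\in[n]\setminus S_a}h_i\big(x_i,\langle\vartheta_i,x\rangle\big).
$$
This formula and its gradient require no ordering of the nodes. In the remaining rounds, run the algorithm of Lemma C.4 with features $(F_a(\bar\theta),\nabla F_a(\bar\theta))$, which have dimension $n(n+1)+1$.

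### E.2 Regret Analysis

**Theorem 4.** Under Assumptions 2 and 3, this algorithm has expected regret
$$
O\Big(\frac{n^5K^2}{\kappa^2\zeta}\sqrt T\log(nT)\Big).
$$

The claim is trivial unless $\sqrt T\ge162/\zeta$ and $2nN\le T$, so assume both. Then $\xi_0\le\zeta/(18n^2)$.

**Lemma E.1.** With probability at least $1-1/T$, every $\bar\theta_i$ is supported on $0$ and the ancestors of $i$, and
$$
\|\bar\theta_i-\theta_i\|_1\le\eta_0:=\frac{220n^3K\xi_0}{\kappa^2\zeta}.
$$

*Proof of Theorem 4.* Assume the event of Lemma E.1, and let $\varphi(t)=F_a(\bar\theta+t(\theta-\bar\theta))$ for $t\in[0,1]$. Then $\varphi(1)=\mu_n(a)$. Along this segment, the $i$-th factor of $F_a$ depends only on $x_i$ and the true ancestors of $i$.

The derivative $\varphi''$ is a sum of at most $n^2$ terms. In each term, either two factors are differentiated once or one factor is differentiated twice. Bound $x_n$ by one, take absolute values, and sum out the variables in reverse topological order. An undifferentiated factor sums to one. A once differentiated factor sums to at most $2K\eta_0$, and a twice differentiated factor to at most $2K\eta_0^2$.

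Hence $|\varphi''|\le4n^2K^2\eta_0^2$. By Taylor's theorem, for all $a$,
$$
\big|\mu_n(a)-F_a(\bar\theta)-\langle\nabla F_a(\bar\theta),\theta-\bar\theta\rangle\big|\le2n^2K^2\eta_0^2=O\Big(\frac{n^4K^2}{\kappa^2\zeta\sqrt T}\Big).
$$
Apply Lemma C.4 with $D=O(n^2)$ and $|\mathcal A|\le3^n$. Adding $2nN$ for the initial rounds and $1$ for the failure event gives the bound. ∎

### E.3 Deferred proof

*Proof of Lemma E.1.* Apply Hoeffding's inequality to at most $4n^2$ statistics. With probability at least $1-1/T$, both of the following hold.

- All empirical means under single-node interventions, and all observational second moments, have error at most $\xi_0$.
- We have $|\widehat{\mathbb E}[X_j(X_i-f_i(\langle\theta_i,X\rangle))]|\le2\xi_0$ whenever $j$ is $0$ or an ancestor of $i$.

A non-ancestor has no effect on $X_i$, so $J_i$ contains only $0$ and ancestors of $i$.

Couple the interventions $do(X_j=1)$ and $do(X_j=0)$ by using the same uniform threshold at each node. By monotonicity, the first outcome dominates the second coordinatewise. The effect on the mean of $X_i$, for $i\ne j$, is therefore at least $\kappa\theta_{ij}$. It follows that $\theta_{ij}\le4\xi_0/\kappa$ for $j\notin J_i$.

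Let $\theta_i'\in\Theta_i$ be $\theta_i$ with its entries outside $J_i$ set to zero. Then $\|\theta_i'-\theta_i\|_1\le4n\xi_0/\kappa$. The objective (9) at $\theta_i'$ is at most
$$
2\xi_0+4nK\xi_0/\kappa\le\alpha_0:=6nK\xi_0/\kappa,
$$
and so the same bound holds at $\bar\theta_i$. With $v=\bar\theta_i-\theta_i'$,
$$
\kappa\,\widehat{\mathbb E}\langle v,X\rangle^2\le\widehat{\mathbb E}\big[\langle v,X\rangle\big(f_i(\langle\bar\theta_i,X\rangle)-f_i(\langle\theta_i',X\rangle)\big)\big]\le2\alpha_0\|v\|_1. \tag{10}
$$

Let $\rho^2=\mathbb E\langle v,X\rangle^2$ under the empty intervention. For $j\ge1$ in $J_i$, conditioning on the other ancestors of $i$ gives $\rho^2\ge\zeta v_j^2/2$. Also, $|v_0|\le\rho+\sum_{j\ge1}|v_j|$. Hence $\|v\|_1\le3n\rho/\sqrt\zeta$, and
$$
\widehat{\mathbb E}\langle v,X\rangle^2\ge\rho^2-\xi_0\|v\|_1^2\ge\frac{\zeta}{18n^2}\|v\|_1^2.
$$
Together with (10), this gives $\|v\|_1\le216n^3K\xi_0/(\kappa^2\zeta)$. Adding $\|\theta_i'-\theta_i\|_1$ proves the lemma. ∎
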